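# Local Exact Linearization Within the Thrust Bounds: A Necessary and Sufficient Condition at Hover for Multirotors with at Least Five Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse dynamics turns a fully actuated multirotor into a linear system as long as no rotor saturates or fails. We determine when exact linearization of a hover survives these events. The vehicle is a rigid body with any number of fixed rotors, arbitrary force–moment coupling and bounded thrusts, and some rotors may sit on their bounds at the hover. If the allocation matrix has rank at least five, three properties are equivalent:

1. The unsaturated rotors span all moments and the vertical force.
2. A $C^1$ feedback that respects the bounds makes the hover locally exponentially stable.
3. A smooth dynamic feedback that respects the bounds makes the whole closed loop locally diffeomorphic to chains of integrators.

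The proof has two parts. First, we show that input bounds do not obstruct the local exact linearization of any flat system, provided the unsaturated inputs satisfy a controllability rank condition. Second, we remove a singularity that the configuration flat outputs of a five-input rigid body can have at hover. Rank four with non-parallel thrusts remains open.

## I. Introduction

Two exact linearizations are widely used in multirotor control. A vehicle with parallel thrusts is differentially flat, and a dynamic feedback makes it linear [2], [3]. A vehicle with six suitably tilted rotors is fully actuated, and a static inversion does the same [4].

Franchi, Carli, Bicego and Ryll [1] showed how fragile the second one is. Tilted rotors give only a small lateral force, so ordinary maneuvers reach the bounds, and in their experiments inverse dynamics lost stability once the rotors saturated. They gave up inversion and designed a geometric controller for laterally bounded force (LBF) vehicles, a model in which the force is constrained and the moment is free. Actuator malfunctions were left as future work.

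On a real vehicle, a saturated or failed rotor ties the force to the moment, and neither classical linearization applies. This paper asks whether exact linearization is then lost, or only the known ways of obtaining it. We prove three results.

- **Bounds (Theorem 1).** Consider any flat system and a smooth feasible reference on a compact time interval, which may reach and leave the input bounds. Suppose that at each time the unsaturated inputs satisfy the controllability rank condition for the variational equation. Then a smooth feedback linearizes the system exactly near the reference and never violates the bounds. The system obtained by freezing the saturated inputs need not be flat.
- **Five inputs (Theorem 2).** Near any hover at which it is linearly controllable, a rigid body with five body-fixed inputs has a nonsingular parametrization by five free functions and finitely many of their derivatives. This holds for every inertia and every coupling.
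- **Characterization (Theorem 3).** For an allocation matrix of rank at least five, a hover is locally exactly linearizable within the bounds if and only if a matrix with four rows has full rank. The same condition is necessary for exponential stabilization by $C^1$ feedback, so exact linearization requires no additional actuation.

Section II gives the model. Section III treats the bounds and Section IV the five-input vehicle. Section V proves the characterization, and Section VI applies it to hexarotors. Section VII concludes. Three algebraic lemmas are proved in the Appendix.

### A. Motivations and State of the Art

The controllers of [1] and [5] respect a force bound by planning the attitude, and treat the moment as independent of the force. Force–moment coupling and hovering after a failure are studied in [6]. Local exponential stability of a geometric controller for coupled vehicles was proved in [7]. These works do not seek a linear closed loop.

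Exact results with coupling are fewer. The planar vehicle is flat, with the center of oscillation as flat output [8]. In three dimensions the coupling is usually neglected before linearizing [9]; see [10] for a history. In [11], position and heading are called flat outputs of tilted-rotor vehicles, but the attitude is recovered by integrating a differential equation, so internal dynamics remain. The closest result to our Section IV is the criterion of Rathinam and Murray [12] for configuration flatness of mechanical systems with one missing input. Proposition 2 below is an instance of their approach. It leaves out some hovers of very simple vehicles (Remark 4), and Theorem 2 covers these.

Constraints on flat systems are usually handled by restricting the flat output [13], by saturation functions, which describe the interior of the feasible set [14], or by squared slack variables [15]. To carry one of these substitutions through at an equilibrium on the boundary, one needs further structure, for instance that the active constraints belong to a flat output. We know of no earlier result that asks only for linear controllability with the unsaturated inputs.

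Our construction starts from formal linearization to a high order, which is classical [16], [17] and leaves a remainder. The new step is to dispose of that remainder exactly. For this we count degrees and weights of differential monomials, an idea from Levi's work on Ritt's low power theorem [18], [19]. We also use the algebraic solvability of controllable linear systems [20], [21] and a substitution in the style of Tougeron's implicit function theorem [22].

**Remark 1.** Our results are local. The compensator is obtained in finitely many steps, but its order may be large, and we give no estimate of its domain. We do not claim that every motion of the vehicle is a closed-loop motion. No experiments are reported.

## II. Multirotors with Bounded Thrusts

The pose is $q=(p,R)\in SE(3)$, where $p$ is the position of the center of mass. With mass $m$, inertia $J$ and body angular velocity $\omega$,

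$$
m\ddot p=-mg\,e_3+Rf,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}
$$

The body force and moment are produced by $n$ inputs:

$$
\begin{bmatrix}f\\ \tau\end{bmatrix}=\begin{bmatrix}f_0\\ \tau_0\end{bmatrix}+Gu,\qquad u\in\mathcal U=\prod_{i=1}^n[u_i^-,u_i^+],\qquad u_i^-<u_i^+. \tag{2}
$$

The allocation matrix $G\in\mathbb R^{6\times n}$ is arbitrary, and its $i$-th column is $(f_i,\tau_i)$. An input is *saturated* if it equals one of its bounds.

**Remark 2 (Failures).** A failed rotor is removed from $G$. A rotor stuck at a constant thrust is moved into $(f_0,\tau_0)$. A fully actuated vehicle has $\operatorname{rank}G=6$, and it has rank at least five after any single failure.

A *hover* is a constant solution $(p_*,R_*,u_*)$ with $u_*\in\mathcal U$. Let $\gamma=R_*^Te_3$ be the vertical in the body frame, so that $f=mg\gamma$ and $\tau=0$ there. Let $\mathcal S$ be the set of inputs saturated at $u_*$. The central condition of the paper is

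$$
\operatorname{span}\{(\gamma\cdot f_i,\ \tau_i)\ :\ i\notin\mathcal S\}=\mathbb R^4. \tag{C}
$$

**Proposition 1.** *Let $L\subset\mathbb R^6$ be a subspace. The linearization of (1) at the hover, with $(\delta f,\delta\tau)$ restricted to $L$, is controllable if and only if the map $(\delta f,\delta\tau)\mapsto(\gamma\cdot\delta f,\delta\tau)$ sends $L$ onto $\mathbb R^4$. Otherwise it has a nonzero linear first integral.*

*Proof.* Write $R=R_*\exp[\phi]_\times$ and $p=p_*+R_*\tilde p$. The linearization is

$$
m\ddot{\tilde p}=mg\,\phi\times\gamma+\delta f,\qquad J\ddot\phi=\delta\tau.
$$

Its drift is nilpotent. The left null vectors of the drift are the functionals $c\,m\,\gamma\cdot\dot{\tilde p}+k\cdot J\dot\phi$, with $(c,k)\in\mathbb R^4$. The derivative of such a functional is $c\,\gamma\cdot\delta f+k\cdot\delta\tau$. Both claims follow from the Hautus test. ∎

## III. Exact Linearization on the Bounds

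This section applies to any smooth control system with input set $\mathcal U$. Fix a smooth reference solution on a compact interval $\mathcal T$, with input $u_r(t)\in\mathcal U$. In coordinates centered on the reference, the system is

$$
\dot x=F(t,x,u),\qquad F(t,0,u_r(t))=0. \tag{3}
$$

In the *stationary case* the reference is an equilibrium, and all the objects below are required to be independent of $t$.

**Definition 1.** System (3) is *exactly linearizable within the bounds* if there are a smooth feedback and a smooth map

$$
u=\alpha(t,x,\zeta),\qquad \dot\zeta=\beta(t,x,\zeta,v),\qquad z=Z(t,x,\zeta),
$$

defined for $t\in\mathcal T$, for $(x,\zeta)$ near the origin and for all $v$, such that:

1. $\alpha$ takes its values in $\mathcal U$, and $\alpha(t,0,0)=u_r(t)$;
2. each $Z(t,\cdot)$ is a diffeomorphism that fixes the origin;
3. the closed loop is $\dot z=A_cz+B_cv$, with $(A_c,B_c)$ constant and controllable.

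The whole closed-loop state is linearized, so there are no internal dynamics.

### A. Parametrizations

Let $w$ be a vector of free functions of time. Let $\mathcal O$ be the algebra of smooth functions of $t\in\mathcal T$ and of finitely many of $w,\dot w,\ddot w,\dots$, defined near the zero jet. Functions that agree near the zero jet are identified. We use the following notation.

| Symbol | Meaning |
|---|---|
| $D$ | total time derivative on $\mathcal O$ |
| $[\eta]$ | ideal generated by all $D^j\eta_a$, where the $\eta_a$ are the components of $\eta$ |
| $\mathfrak m=[w]$ | functions that vanish at the zero jet |
| $\mathrm d\varphi$ | linearization of $\varphi$ at the zero jet, a linear differential operator |
| $\Gamma'(X)$ | linearization of a differential expression $\Gamma$ at $X$ |

The identity $\mathfrak m=[w]$ is Hadamard's lemma. Vectors with entries in $\mathfrak m$ can be substituted into differential expressions, and substitution commutes with $D$. Membership of a vector in an ideal is meant entrywise.

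The variational equation of (3) along the reference is

$$
\delta\dot x=A(t)\,\delta x+B(t)\,\delta u. \tag{4}
$$

**Definition 2.** A *parametrization* of (3) is a pair $\Phi=(\hat x,\hat u)$ with entries in $\mathcal O$ such that

$$
\hat x\in\mathfrak m,\qquad \hat u-u_r\in\mathfrak m,\qquad D\hat x=F(t,\hat x,\hat u).
$$

It is *complete* if there is a linear differential operator $\Pi$ such that $\mathrm d\Phi\circ\Pi$ fixes every smooth local solution $(\delta x,\delta u)$ of (4).

The bounds play no role in this definition. A system that is flat near the reference has a complete parametrization: $w$ is the deviation of the flat output, and $\Pi$ is the linearization of that output.

For a set $\mathcal S$ of inputs, let $B_0$ consist of the columns of $B$ outside $\mathcal S$, and put $B_{j+1}=AB_j-\dot B_j$. The *rank condition holds for $\mathcal S$ at time $t$* if the columns of $B_0(t),B_1(t),\dots$ span the state space [23]. In the stationary case this is Kalman's condition.

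### B. Removing the Bounds

**Theorem 1.** *Assume that (3) has a complete parametrization, for instance that it is flat near the reference. Assume that, for each $t\in\mathcal T$, the rank condition holds at $t$ for the set $\mathcal S(t)$ of inputs saturated at $u_r(t)$. Then (3) is exactly linearizable within the bounds. In the stationary case the feedback is independent of time.*

*Proof.* We look for a substitution $w\mapsto w+\Delta$ after which $\hat u$ stays in $\mathcal U$. Put $\Gamma=\hat u-u_r$, and let $\mathcal T_i$ be the compact set of times at which input $i$ is saturated.

*Step 1: an inverse for the saturated inputs.* Each $t_*\in\mathcal T$ has a neighborhood $I$ on which the rank condition holds for $\mathcal S_I=\mathcal S(t_*)$ and on which $\mathcal S(t)\subset\mathcal S_I$. By Lemma 2 of the Appendix, there is a linear differential operator on $I$ that sends any signal $r\in\mathbb R^n$ to a solution of (4) with $\delta u_i=r_i$ for $i\in\mathcal S_I$. Let $K_I$ be this operator followed by $\Pi$. By completeness,

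$$
(\mathrm d\Gamma\,K_Ir)_i=r_i,\qquad i\in\mathcal S_I.
$$

Take a finite partition of unity $\chi_I$ subordinate to these neighborhoods, and set $Kr=\sum_IK_I(\chi_Ir)$. Let $V_i$ be the complement of the union of the supports of those $\chi_I$ with $i\notin\mathcal S_I$. Then $V_i$ is an open neighborhood of $\mathcal T_i$. Since differential operators are local, $(\mathrm d\Gamma\,Kr)_i=r_i$ on $V_i$.

Choose diagonal matrices $\theta_1(t),\theta_2(t),\dots$ of smooth cutoffs with $\theta_{j+1}\theta_j=\theta_{j+1}$, whose $i$-th entries are supported in $V_i$ and equal $1$ near $\mathcal T_i$. Then $\theta_1(\mathrm d\Gamma\,K-\mathrm{Id})=0$. Hence the coefficients of the operator $\theta_1(\Gamma'(w)K-\mathrm{Id})$ belong to $[w]$.

In the stationary case no partition is needed, and every $\theta_j$ is the projection on the saturated inputs.

*Step 2: a one-signed remainder.* Let $c_i(t)$ be smooth, equal to $1$ near the times where $u_{r,i}=u_i^-$ and to $-1$ near the times where $u_{r,i}=u_i^+$. Apply Lemma 3 with $X=\eta=w$, $T_0=-\Gamma(w)$ and $k=2N+1$. It gives $\Delta\in\mathfrak m$ such that, for $t$ near $\mathcal T_i$,

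$$
\Gamma_i(w+\Delta)=c_i\rho+r_i,\qquad \rho=\sum_a\sum_{j=0}^{M}\big(w_a^{(j)}\big)^{2N}. \tag{5}
$$

Here $r_i$ lies in the $(2N+1)$-th power of the ideal generated by $w,\dots,w^{(M)}$.

The remainder may depend on derivatives of order higher than $M$, but they enter only through bounded coefficients. Near the zero jet we therefore have

$$
|r_i|\le \mathrm{const}\cdot\|(w,\dots,w^{(M)})\|^{2N+1}\le\rho/2.
$$

Thus, near $\mathcal T_i$, input $i$ can only move away from its active bound. All the other bounds have a margin that is uniform by compactness. It follows that $(\tilde x,\tilde u)=\Phi(w+\Delta)$ is a parametrization with $\tilde u\in\mathcal U$ for all small jets.

*Step 3: all states are reached.* Lemma 3 also gives

$$
\mathrm d(w+\Delta)=\mathrm{Id}-K\theta_1\mathrm d\Gamma. \tag{6}
$$

Let $(\delta x,0)$ be an unforced solution of (4), and put $\delta w=\Pi(\delta x,0)$. Then $\mathrm d\Gamma\,\delta w=0$, so (6) fixes $\delta w$, and $\mathrm d\tilde x\,\delta w=\delta x$.

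Take $P\ge M$ so large that $\tilde x$ and $\tilde u$ are functions of $t$ and $z=(w,\dots,w^{(P)})$. The value of $\delta x$ at a given time is arbitrary. Hence $\partial_z\tilde x(t,0)$ is surjective for every $t$.

*Step 4: the feedback.* Since $\mathcal T$ is an interval, there is a smooth matrix $C(t)$ whose rows complete those of $\partial_z\tilde x(t,0)$ to a basis. Then

$$
z\mapsto(x,\zeta)=(\tilde x(t,z),\,C(t)z)
$$

is a diffeomorphism near the origin, uniformly in $t$. Let $Z$ be its inverse. Write the chains of integrators $w^{(P+1)}=v$ as $\dot z=A_cz+B_cv$, and define

$$
u=\tilde u(t,z),\qquad \dot\zeta=\dot Cz+C(A_cz+B_cv),\qquad z=Z(t,x,\zeta). \tag{7}
$$

The identity $D\tilde x=F(t,\tilde x,\tilde u)$ is affine in $v$, so it holds for all $v$. Together with (7), it says that the diffeomorphism carries $\dot z=A_cz+B_cv$ to the closed loop. ∎

**Remark 3.** The integer $N$ can be taken arbitrarily large. In the stationary case, (5) shows that the saturated inputs leave their bounds only by $O(\|z\|^{2N})$. The unsaturated inputs do the steering, and the saturated ones supply the correction that makes the linearization exact.

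The pose of a fully actuated vehicle, together with coordinates on $\ker G$, is a flat output. This gives a statement about the full-pose tracking problem of [1].

**Corollary 1.** *Let $\operatorname{rank}G=6$. Consider a smooth full-pose reference on a compact interval, generated by a smooth input $u_r(t)\in\mathcal U$. If at every $t$ the rank condition holds for $\mathcal S(t)$, then the vehicle is exactly linearizable within the bounds along the reference. In particular, the local tracking error $z$ can be given linear time-invariant dynamics with arbitrary poles.*

By continuity, the hypothesis holds for all feasible references whose state and input stay close, with sufficiently many derivatives, to a hover that satisfies (C).

## IV. Vehicles with Five Inputs

If $\operatorname{rank}G=5$ and the bounds are ignored, (2) amounts to one affine relation $h\cdot f/m-k\cdot\tau=c$. By (1), the motions of the vehicle are the pose curves that annihilate

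$$
E(q)=h\cdot R^T(\ddot p+ge_3)-a\cdot\dot\omega-\omega^TQ\omega-c, \tag{8}
$$

where $a=Jk$ and $\omega^TQ\omega=k\cdot(\omega\times J\omega)$. We will also need expressions of this form that do not come from the vehicle. In this section, therefore, $a\in\mathbb R^3$ and the symmetric matrix $Q$ are arbitrary.

Fix a constant pose $q_*$ with $E(q_*)=0$, and use pose coordinates centered at it. Everything is stationary. A *complete parametrization of $E=0$* is a pose $\hat q\in\mathfrak m$ with $E(\hat q)=0$, for which there is a linear differential operator $\Pi$ such that $\mathrm d\hat q\circ\Pi$ fixes every solution of $\mathrm dE\,\delta q=0$.

For a twist $Y=(y,\xi)$ with angular part $\xi$, we write $q\,e^{\sigma Y}$ for the pose moved along the corresponding body-fixed screw. Define

$$
\Lambda=a\times h+2Qh.
$$

**Lemma 1.** *Let $h\ne0$ and $\xi\cdot\Lambda=0$. Then there is a twist $Y=(y,\xi)$ such that $E(q\,e^{\sigma(t)Y})$ depends on $\sigma$ but not on its derivatives. Its derivative with respect to $\sigma$, at $\sigma=0$, is*

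$$
\bar E(q)=\bar h\cdot R^T(\ddot p+ge_3)-\bar a\cdot\dot\omega-\omega^T\bar Q\omega, \tag{9}
$$

*where $\bar h=\xi\times h$, $\ \bar a=\xi\times a-y\times h$, and*

$$
\omega^T\bar Q\omega=2\omega^TQ(\omega\times\xi)-h\cdot(\omega\times(\omega\times y)).
$$

*Moreover, $h\cdot y=a\cdot\xi$.*

*Proof.* The variation $\delta p=\sigma Ry$, $\delta R=\sigma R[\xi]_\times$ gives $\delta\omega=\dot\sigma\xi+\sigma\,\omega\times\xi$ and

$$
R^T\delta\ddot p=\ddot\sigma y+2\dot\sigma\,\omega\times y+\sigma\big(\dot\omega\times y+\omega\times(\omega\times y)\big).
$$

Substitution in (8) yields

$$
\delta E=\ddot\sigma\,(h\cdot y-a\cdot\xi)+\dot\sigma\,\omega\cdot(2y\times h-\xi\times a-2Q\xi)+\sigma\bar E(q).
$$

We have $h\cdot(\xi\times a+2Q\xi)=\xi\cdot\Lambda=0$. Hence the component of $y$ orthogonal to $h$ can be chosen to cancel the coefficient of $\dot\sigma$. The component along $h$ then cancels that of $\ddot\sigma$.

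These cancellations hold along every pose curve. Since $e^{(\sigma+\delta\sigma)Y}=e^{\sigma Y}e^{\delta\sigma Y}$, the partial derivatives of $E(qe^{\sigma Y})$ with respect to $\dot\sigma$ and $\ddot\sigma$ vanish identically. ∎

**Proposition 2 (cf. [12]).** *If $h\times\gamma\notin\mathbb R\Lambda$, then $E=0$ has a complete parametrization with $w\in\mathbb R^5$.*

*Proof.* Choose $\xi\perp\Lambda$ with $\xi\cdot(h\times\gamma)\ne0$, and take $Y$ from Lemma 1. Write nearby poses as $\bar q(w)e^{\sigma Y}$, where $\bar q$ describes a hypersurface through $q_*$ transverse to the screw motion. Then $E$ is a function of $(w,\dot w,\ddot w,\sigma)$, and at the hover

$$
\partial_\sigma E=\bar E(q_*)=g\,\xi\cdot(h\times\gamma)\ne0.
$$

By the implicit function theorem, $E=0$ is locally equivalent to $\sigma=\sigma(w,\dot w,\ddot w)$. Completeness holds with $\Pi(\delta w,\delta\sigma)=\delta w$. ∎

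**Remark 4 (A singular hover).** Let $J=\operatorname{diag}(J_1,J_2,J_3)$, and suppose that the only relation among the wrench components ties the side force to the yaw moment, as a tail rotor does. Then $h=e_2$, $k=\kappa e_3$ with $\kappa\neq0$, and $\Lambda=-\kappa(J_1+J_3-J_2)e_1$. At level hover, $h\times\gamma=e_1$. Unless $J_2=J_1+J_3$, every twist given by Lemma 1 has $\partial_\sigma E=0$ there.

The next theorem includes such hovers. Its only hypothesis is $h\times\gamma\neq0$, which for a vehicle is equivalent to linear controllability by Proposition 1.

**Theorem 2.** *If $h\times\gamma\ne0$, then $E=0$ has a complete parametrization with $w\in\mathbb R^5$.*

*Proof.* By Proposition 2 we may assume $h\times\gamma\in\mathbb R\Lambda$. The variable $\sigma$ can then correct an error in $E$ only after a division by $\bar E$, which vanishes at the hover. We construct an approximate solution whose error is divisible by $\bar E^3$.

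*Step 1: the equation $\bar E=0$ is nonsingular.* Normalize $\|h\|=1$ and put

$$
\bar h=\frac{h\times\gamma}{\|h\times\gamma\|},\qquad \xi=h\times\bar h.
$$

Then $(h,\bar h,\xi)$ is an orthonormal basis, with $\xi\times h=\bar h$ and $\bar h\times\xi=h$. Also $\Lambda=\lambda\bar h$ with $\lambda\ne0$, so Lemma 1 applies to $\xi$. Take $Y$ and $\bar E$ from it. Since $\bar h\perp\gamma$, we have $\bar E(q_*)=0$. Moreover,

$$
\bar h^T\bar Q\bar h=2\bar h^TQh+h\cdot y=2\bar h^TQh+a\cdot(h\times\bar h)=\bar h\cdot\Lambda=\lambda.
$$

Hence $\bar\Lambda=\bar a\times\bar h+2\bar Q\bar h$ satisfies $\bar h\cdot\bar\Lambda=2\lambda\ne0$. The vector $\bar h\times\gamma$ is nonzero and orthogonal to $\bar h$, so it is not in $\mathbb R\bar\Lambda$.

Proposition 2 therefore gives a complete parametrization $q_0$ of $\bar E=0$, with an operator $\Pi_0$. Define

$$
\eta=E(q_0)\in\mathfrak m.
$$

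*Step 2: moving the error from $E$ to $\bar E$.* Let $\Gamma=(E,\bar E)$. At a given pose and velocity, the six quantities

$$
E,\qquad \bar E,\qquad \xi\cdot R^T(\ddot p+ge_3),\qquad \dot\omega
$$

are an invertible affine function of the accelerations. They can thus serve as the inputs of a fully actuated rigid body.

Since $\gamma\cdot\xi=-\|h\times\gamma\|\ne0$, Proposition 1 shows that the last four inputs make this body linearly controllable at $q_*$. The controllability matrix of its variational equation along $q_0$ has entries in $\mathcal O$ and full row rank at the zero jet. It therefore has a right inverse over $\mathcal O$. Lemma 2 now gives a linear differential operator $K$, with coefficients in $\mathcal O$, such that $\Gamma'(q_0)K=\mathrm{Id}$.

Apply Lemma 3 with $X=q_0$, $\theta_j=\mathrm{Id}$, $T_0=(-\eta,\eta)$ and $c=0$. By Lemma 4, the exponent $k$ can be taken so large that $\mathfrak n^k\subset[\eta^4]$. Since $\Gamma(q_0)=(\eta,0)$, we obtain a pose $q_1=(p_1,R_1)$ with

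$$
E(q_1)=r_1,\qquad \bar E(q_1)=\eta+r_2,\qquad r_1,r_2\in[\eta^4]. \tag{10}
$$

*Step 3: making the error divisible.* For $\varphi\in\mathcal O$ and $j\ge2$,

$$
\varphi\,D^j\eta^4=D^2(\varphi\,D^{j-2}\eta^4)-2(D\varphi)D^{j-1}\eta^4-(D^2\varphi)D^{j-2}\eta^4,
$$

where $D^j\eta^4$ means $D^j(\eta^4)$. Both $\eta^4$ and $D(\eta^4)$ are multiples of $\eta^3$. By induction on $j$,

$$
[\eta^4]\subset D^2[\eta^4]+\eta^3\mathcal O.
$$

We can thus write

$$
R_1(r_1h+r_2\bar h)=D^2s+\eta^3b,\qquad s\in[\eta^4],\quad b\in\mathcal O^3.
$$

Translate the vehicle by $-s$, setting $q_2=(p_1-s,R_1)$. Both (8) and (9) are affine in $\ddot p$, so (10) becomes

$$
E(q_2)=\eta^3b_1,\qquad \bar E(q_2)=\eta+\eta^3b_2,
$$

with $b_1=h\cdot R_1^Tb$ and $b_2=\bar h\cdot R_1^Tb$.

*Step 4: removing the error.* By Lemma 1 and Taylor's formula,

$$
E(q_2e^{\sigma Y})=\eta^3b_1+\sigma(\eta+\eta^3b_2)+\sigma^2b_3(\sigma),
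$$

where $b_3$ is smooth in $\sigma$ and in finitely many derivatives of $w$. No derivative of $\sigma$ appears. With $\sigma=\eta^2\psi$, the right-hand side equals

$$
\eta^3\big[\,b_1+\psi(1+\eta^2b_2)+\eta\,\psi^2b_3(\eta^2\psi)\,\big].
$$

At the zero jet the bracket is $b_1(0)+\psi$. The implicit function theorem gives $\psi\in\mathcal O$ that annihilates the bracket. Hence $\hat q=q_2e^{\eta^2\psi Y}$ satisfies $E(\hat q)=0$ exactly.

*Step 5: completeness.* The corrections in Steps 3 and 4 lie in $\mathfrak m^2$. Let $K_0$ be $K$ with its coefficients evaluated at the zero jet, so that $\mathrm d\Gamma\,K_0=\mathrm{Id}$. By Lemma 3,

$$
\mathrm d\hat q=\mathrm dq_0+K_0(-\mathrm d\eta,\mathrm d\eta).
$$

Let $\mathrm dE\,\delta q=0$, and define

$$
\ell=\mathrm d\bar E\,\delta q,\qquad \delta q_0=\delta q-K_0(-\ell,\ell),\qquad \delta w=\Pi_0\delta q_0.
$$

Then $\mathrm d\bar E\,\delta q_0=0$, so $\mathrm dq_0\,\delta w=\delta q_0$. It follows that $\mathrm d\eta\,\delta w=\mathrm dE\,\delta q_0=\ell$, and therefore $\mathrm d\hat q\,\delta w=\delta q$. The map $\delta q\mapsto\delta w$ is the required operator $\Pi$. ∎

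## V. Characterization at Hover

**Theorem 3.** *Consider a hover of (1)–(2). Assume that $\operatorname{rank}G\ne4$, or that $f_1,\dots,f_n$ are parallel. The following are equivalent.*

*(a) Condition (C) holds.*

*(b) Some time-invariant $C^1$ feedback, static or dynamic, with values in $\mathcal U$ and equal to $u_*$ at the equilibrium, makes the closed loop locally exponentially stable at the hover.*

*(c) The vehicle is exactly linearizable within the bounds at the hover, by a smooth time-invariant feedback.*

*Proof.* For (c) ⇒ (b), let $v$ be a stabilizing linear function of $z$.

For (b) ⇒ (a) we use a standard observation; see, for example, [24]. Each saturated component of the feedback has an extremum at the equilibrium, so its differential vanishes there. In the linearized closed loop, $(\delta f,\delta\tau)$ thus lies in the span of the unsaturated columns of $G$. If (C) fails, Proposition 1 gives a nonzero linear first integral, and hence a zero eigenvalue. This contradicts exponential stability.

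For (a) ⇒ (c), Proposition 1 gives the rank condition. By Theorem 1 it remains to find a complete parametrization.

Let $W(q)$ be the wrench required by a pose curve, minus the hover wrench. It suffices to parametrize completely the curves with $W(q)\in\operatorname{im}G$. Indeed, we can then set

$$
\hat u=u_*+G^+W(\hat q)+\tilde w,
$$

where $\tilde w\in\ker G$ is an additional free function and $G^+$ is the pseudoinverse. In the operator $\Pi$, we take $\delta\tilde w$ to be the orthogonal projection of $\delta u$ on $\ker G$.

Condition (C) implies $\operatorname{rank}G\ge4$, so there are three cases.

- *Rank six.* Let $w$ be the pose.
- *Rank five.* The constraint is (8) with $(h,k)\ne0$. If $h$ were a multiple of $\gamma$, the relations $h\cdot f_i/m=k\cdot\tau_i$ would contradict (C). So $h\times\gamma\neq0$, and Theorem 2 applies.
- *Rank four, with all $f_i$ parallel to a unit vector $d$.* This is the classical case [3]. We have $\operatorname{im}G=\mathbb Rd\times\mathbb R^3$, and $d\cdot\gamma\ne0$ by (C). The constraint is $R^T(\ddot p+ge_3)-g\gamma\in\mathbb Rd$. With $R=R_*\exp[\phi]_\times$, the implicit function theorem solves it for the component of $\phi$ orthogonal to $\gamma$. So $(p,\gamma\cdot\phi)$ is a flat output. ∎

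**Remark 5.** Take a coupled four-input vehicle at a hover that satisfies (C), and add one actuator with an independent wrench. Theorem 3 applies even if the new actuator is arbitrarily weak, can only push, and is switched off at the hover.

## VI. The Condition in an Important Case

Consider a fully actuated hexarotor with an invertible nominal allocation matrix $G$ and $(f_0,\tau_0)=0$. Let $\ell_i\in\mathbb R^3$ consist of the first three entries of row $i$ of $G^{-1}$. The forces available at zero moment form the polytope

$$
\{f\ :\ u_i^-\le\ell_i\cdot f\le u_i^+,\ \ i=1,\dots,6\},
$$

which plays the role of the LBF set of [1].

**Corollary 2.** *Suppose that at most one rotor has failed or is stuck. Let $\mathcal F$ contain that rotor and all the rotors saturated at the hover. The hover is exactly linearizable within the bounds if and only if the vectors $\ell_i\times\gamma$, $i\in\mathcal F$, are linearly independent.*

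*Proof.* The working rotors have rank at least five, so Theorem 3 applies. The functionals that vanish on the columns outside $\mathcal F$ are the combinations of the rows $i\in\mathcal F$ of $G^{-1}$. Condition (C) fails exactly when a nontrivial such combination has its force part in $\mathbb R\gamma$. ∎

Geometrically, the planes of the active facets must meet one another and the sphere $\|f\|=mg$ transversally.

As an example, take a regular hexarotor with alternating tangential tilt and a common radial tilt, like the one in [1]. Let $\mathbf r_i$ be the horizontal unit vector at angle $(i-1)\pi/3$, and put $\mathbf t_i=e_3\times\mathbf r_i$ and $\epsilon_i=(-1)^{i-1}$. With arm length $l$ and drag ratio $\kappa$,

$$
f_i=c_ze_3+\epsilon_ic_t\mathbf t_i+c_r\mathbf r_i,\qquad \tau_i=l\,\mathbf r_i\times f_i+\epsilon_i\kappa f_i.
$$

Assume $c_z>0$, $lc_z\ne\kappa c_t$ and $lc_t+\kappa c_z\ne0$. Put

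$$
\nu=\frac{\kappa c_r}{lc_z-\kappa c_t},\qquad \bar c=c_t-\nu c_r,
$$

and assume $\bar c\ne0$ and $|\nu|<\sqrt3$. Separating the harmonics on the hexagon shows that $G$ is invertible and that

$$
\ell_i=\frac{e_3}{6c_z}+\frac{\epsilon_i\mathbf t_i-\nu\,\mathbf r_i}{3\bar c}.
$$

Let the lower bounds be zero, and let rotor 1 fail. For $\gamma$ along $(0,-\bar c,2c_z)$ we have $\ell_1\cdot\gamma=\ell_4\cdot\gamma=0$. The other four thrusts are positive multiples of $3\pm\sqrt3\,\nu$, and we suppose that they are below their upper bounds. This is a hover with one rotor lost and the opposite rotor idle.

Both $\ell_1$ and $\ell_4$ are orthogonal to $\gamma$, and they are independent exactly when $\nu\ne0$. Therefore:

- If $\kappa c_r=0$, no $C^1$ feedback within the bounds stabilizes this hover exponentially. This agrees with the role of the radial tilt found in [6].
- If $\kappa c_r\ne0$, the damaged vehicle is exactly linearizable at this hover, and the idle rotor is never asked for a negative thrust.

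## VII. Conclusions

For a multirotor with at least five independent inputs, saturation and force–moment coupling obstruct the local exact linearization of a hover only when they also obstruct its exponential stabilization by $C^1$ feedback. Both properties are decided by condition (C). This covers every fully actuated fixed-rotor vehicle, before and after any single rotor failure. The part of the argument that handles the bounds applies to all flat systems and to time-varying references, under the rank condition.

One case is not settled: rank four with non-parallel thrusts, which includes the helicopter with small body forces [9], [10]. Our constructions place the remainder in a fifth input, and that vehicle has none. It also remains to find compensators of low order and to estimate their domains.

## VIII. Appendix

The first lemma is classical [20], [21].

**Lemma 2.** *Let $A$ and $B_0$ be matrices over a commutative algebra with a derivation $D$, and put $B_{j+1}=AB_j-DB_j$. Assume that $[B_0\ \cdots\ B_l]$ has a right inverse. Then there are linear differential operators $L_1,L_2$ with*

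$$
(D-A)L_1r=B_0L_2r+r\qquad\text{for all } r.
$$

*Proof.* For any vector $\varphi$ we have $B_{j+1}\varphi=B_jD\varphi-(D-A)(B_j\varphi)$. By induction, $B_j\varphi=B_0D^j\varphi+(D-A)P_j\varphi$ for some differential operators $P_j$. Let $\sum_jB_jC_j=\mathrm{Id}$. Then $L_1=\sum_jP_j\circ C_j$ and $L_2=-\sum_jD^j\circ C_j$ have the required property. ∎

In Sections III and IV, $r$ is the forcing produced by the prescribed inputs, $L_1r$ is the variation of the state, and $L_2r$ is the variation of the remaining inputs.

The next lemma is a truncated Newton iteration. Its point is that $M$ and $N$ are fixed before the accuracy $k$, although the number of derivatives involved grows with $k$.

**Lemma 3.** *Let $\Gamma$ be a smooth vector function of $t$ and of finitely many derivatives of its argument, defined near the zero jet. Let $X$ and $\eta$ be vectors with entries in $\mathfrak m$, and let $K$ be a linear differential operator with coefficients in $\mathcal O$. Let $\theta_1,\theta_2,\dots$ be smooth matrix functions of $t$ with $\theta_{j+1}\theta_j=\theta_{j+1}$. Assume that the coefficients of*

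$$
\Xi=\theta_1(\Gamma'(X)K-\mathrm{Id})
$$

*belong to $[\eta]$. Let $T_0\in[\eta]$, and let $c$ be a vector with entries in $\mathcal O$.*

*Then, for all sufficiently large $M$ and $N$, the following holds. Let $\mathfrak n$ be the ideal generated by the $D^j\eta_a$ with $j\le M$, and put*

$$
\rho=\sum_a\sum_{j=0}^M(D^j\eta_a)^{2N}.
$$

*For every $k$ there are an index $d$ and a vector $\Delta\in[\eta]$ such that*

$$
\theta_d\big(\Gamma(X+\Delta)-\Gamma(X)-T_0-\rho c\big)\in\mathfrak n^k,\qquad \Delta\equiv K\theta_1T_0\pmod{\mathfrak m^2}.
$$

*Proof.* A monomial $\prod_{i=1}^{e}D^{j_i}\eta_{a_i}$ has *degree* $e$ and *weight* $\sum_i j_i$. Put $\bar M=M+\tfrac12$. Let $\mathcal I(j,b)$ be the ideal generated by the monomials of degree $e\ge j$ and weight at most $\bar Me-b$. These ideals decrease as $j$ or $b$ increases, and

$$
\mathcal I(j,b)\,\mathcal I(j',b')\subset\mathcal I(j+j',b+b'),\qquad D\,\mathcal I(j,b)\subset\mathcal I(j,b-1). \tag{11}
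$$

Let $\mu\ge1$ bound the sum of the orders of $\Gamma$ and $K$. Choose $j_0$ such that $T_0$ and the coefficients of $\Xi$ lie in the ideal generated by the $D^j\eta_a$ with $j\le j_0$. Take

$$
M\ge j_0+2\mu,\qquad N\ge2\mu.
$$

Then $T_0$ and the coefficients of $\Xi$ lie in $\mathcal I(1,2\mu)$. Each term of $\rho$ has degree $2N$ and weight at most $2NM=2N\bar M-N$. Hence $T=T_0+\rho c$ also lies in $\mathcal I(1,2\mu)$.

Starting from $\Delta_1=0$, define

$$
\varrho_j=\Gamma(X+\Delta_j)-\Gamma(X)-T,\qquad \delta_j=-K(\theta_j\varrho_j),\qquad \Delta_{j+1}=\Delta_j+\delta_j.
$$

We claim that

$$
\theta_j\varrho_j\in\mathcal I(j,2\mu). \tag{12}
$$

For $j=1$ this holds because $\varrho_1=-T$. Suppose that it holds up to $j$. By (11), the derivatives of $\delta_j$ that enter $\Gamma$ lie in $\mathcal I(j,\mu)$, and those of $\Delta_j$ lie in $\mathcal I(1,\mu)$.

By Taylor's formula, $\varrho_{j+1}-\varrho_j-\Gamma'(X)\delta_j$ is an $\mathcal O$-linear combination of products of two such derivatives. One factor comes from $\delta_j$, and the other from $\Delta_j$ or $\delta_j$. So this difference lies in $\mathcal I(j+1,2\mu)$. Since $\theta_{j+1}\theta_j=\theta_{j+1}\theta_1=\theta_{j+1}$, we get

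$$
\theta_{j+1}\varrho_{j+1}\equiv-\theta_{j+1}\,\Xi(\theta_j\varrho_j)\pmod{\mathcal I(j+1,2\mu)}.
$$

The operator $\Xi$ has order at most $\mu$. The right-hand side therefore lies in $\mathcal I(1,2\mu)\,\mathcal I(j,\mu)\subset\mathcal I(j+1,2\mu)$. This proves (12).

A monomial of degree $e$ and weight at most $\bar Me$ has at most $\bar Me/(M+1)$ factors of order greater than $M$. So at least $e/(2M+2)$ of its factors belong to $\mathfrak n$. For $d\ge\max\{2,(2M+2)k\}$, it follows that $\mathcal I(d,2\mu)\subset\mathfrak n^k$. Take $\Delta=\Delta_d$.

Finally, $\delta_1=K\theta_1T$, while $\rho$ and all the $\delta_j$ with $j\ge2$ lie in $\mathfrak m^2$. Since $D\mathfrak m^2\subset\mathfrak m^2$, the congruence follows. ∎

The last lemma is a standard fact of differential algebra [19].

**Lemma 4.** *Let $\eta\in\mathcal O$ be a scalar, and let $\mathfrak n$ be the ideal generated by $\eta,\dots,D^M\eta$. Then $\mathfrak n^k\subset[\eta^4]$ for some $k$.*

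*Proof.* Suppose that $\varphi^e\in[\eta^4]$. We show that

$$
\varphi^{e-j}(D\varphi)^{2j-1}\in[\eta^4],\qquad j=1,\dots,e.
$$

For $j=1$, differentiate $\varphi^e$. To pass from $j<e$ to $j+1$, differentiate the $j$-th expression and multiply by $D\varphi$. The result is $e-j$ times the next expression, plus a multiple of the $j$-th one.

Taking $j=e$ shows that a power of $D\varphi$ lies in $[\eta^4]$. Starting from $\varphi=\eta$, each of the finitely many generators of $\mathfrak n$ has a power in $[\eta^4]$, and the claim follows. ∎
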